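# Exact Risk Exponents for the Hard-Attention Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-attention lasso of Craig, Chatterjee and Tibshirani predicts at a query by fitting a lasso in a node of a CART tree grown on the same data. They prove consistency for continuous piecewise affine signals whose pieces all use the same $s$ features. We ask how fast the method can converge, and what happens when the pieces use different features.

We take a fixed number of independent uniform features, Gaussian noise, and a fixed additive piecewise affine signal, and we give rates up to logarithms. Under common support, if some slope changes sign, the best excess risk over node sizes and a grid of penalties is $n^{-3/(s+3)}$. If $s\ge2$ and the supports differ, the rate is $n^{-6/(3s+5)}$ when the tree is grown at least as deep as the neighborhoods. Stopping the tree earlier by node count cannot beat $n^{-2/(s+1)}$. Hence, with four or more features, all relevant, every such signal with differing supports is estimated polynomially better on a fixed grid than on the supervised neighborhoods. The purity and support-recovery guarantees also fail to extend. The lower bounds need no sample splitting.

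## 1. Introduction

Take two uniform features and a response with mean
$$f(x)=x_1+(x_2-\tfrac12)_+ .$$
There are two subgroups, and $x_2$ matters in only one of them. We might hope that a regression tree finds the boundary $x_2=1/2$, so that a lasso fitted in a node sees a single linear model.

The tree does not find it. Its cuts in $x_2$ land above $1/2$, so each node covering the lower subgroup overhangs the boundary by some amount $\eta$. Trimming the overhang reduces the variance in the node by about $\eta^3$. Cutting an $x_1$-side of length $w$ reduces it by about $w^2$. The greedy rule keeps these comparable, so $w\asymp\eta^{3/2}$ and the overhang has volume $\eta^{5/2}$. Near the boundary, a two-dimensional problem therefore behaves as if its dimension were $5/2$.

Craig, Chatterjee and Tibshirani (2025), abbreviated CCT, analyze this tree-plus-lasso estimator under a common-support assumption that excludes our example. They make no claim that their rates are optimal. For their example $f(x)=|x_1-1/2|$, optimizing their risk bound gives about $n^{-0.01}$. We show that the true rate is $n^{-3/4}$.

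For fixed dimension, uniform features and Gaussian noise, our contributions are these.

1. We find the exact risk exponent for every signal in the CCT model in which some slope changes sign (Theorem 4.1(a)).
2. We remove the common-support assumption. When neighborhoods are determined by a minimum count and $s\ge2$, any difference between supports raises the effective dimension from $s$ to $(3s-1)/2$ (Theorem 4.1(b)).
3. We prove a variance lower bound for fits in the nodes of a same-sample CART tree. It holds however far the tree is grown into the noise (Theorem 4.4).
4. We show that common support cannot be dropped from the purity and support-recovery theorems of CCT (Theorem 4.5).
5. We give conditions under which unsupervised neighborhoods are polynomially better (Proposition 5.1).

Section 2 describes the model and the estimator, and Section 3 reviews related work. Sections 4 and 5 state the results, and Section 6 discusses their scope. All proofs are in Appendix A.

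## 2. Model, neighborhood, and local fit

### 2.1 Data model

We observe $n$ independent copies of $(X,Y)$. Here $X$ has the uniform law $\mu$ on $[0,1]^p$, and
$$Y=f(X)+\xi,\qquad f(x)=\sum_{j=1}^s g_j(x_j),$$
where $\xi\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. Each $g_j$ is continuous, nonconstant, and affine on each of finitely many intervals.

A *plateau* is a maximal interval of positive length on which some $g_j$ is constant. A *turning point* is a breakpoint at which the two adjacent slopes of some $g_j$ have opposite signs. The signals without plateaus are exactly the common-support signals of CCT. Our main example with a plateau is the *hinge model*
$$f(x)=x_1+\dots+x_{s-1}+(x_s-\tfrac12)_+ .$$

### 2.2 The hard-attention procedure

Write $N(A)$ for the number of observations in $A$. The procedure has three tuning parameters: $k$, $\ell$ and $K$.

1. Grow a CART tree by greedy squared-error cuts at observed values. A node is split if and only if it holds more than $k$ observations.
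2. The *neighborhood* of a query $x$ is the deepest node $A\ni x$ with $N(A)\ge\ell$.
3. Let $r_j$ be the range of coordinate $j$ over $x$ and the observations in $A$. Put $Z_{ij}=(X_{ij}-\bar X_{Aj})/r_j$ and $z_j(x)=(x_j-\bar X_{Aj})/r_j$. Predict $\hat f(x)=\bar Y_A+\hat\theta^{\mathsf T}z(x)$, where $\hat\theta$ minimizes
$$\frac1{2N(A)}\sum_{X_i\in A}(Y_i-\bar Y_A-Z_i^{\mathsf T}\theta)^2+\tau\|\theta\|_1,\qquad \tau=K\sqrt{\frac{\log n}{N(A)}}.$$

Ties and zero ranges are handled as in CCT. Their penalty corresponds to a large bounded $K$. We allow $K\in[0,\infty]$, which includes least squares and node averaging.

The excess risk is $\mathcal R=\int(\hat f-f)^2d\mu$. A neighborhood is *pure* if all its observations lie in the query's cell of the grid of breakpoints. Let $q$ be the measure of the queries whose neighborhood is not pure.

### 2.3 Notation

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed quantities $f,p,\sigma$. Put
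$$L=\log n,\qquad m=\max(k,\ell),\qquad n_a=n^{2/(a+2)}L,$$
and define the *effective dimension*
$$d=\begin{cases}s&\text{if } f \text{ has no plateau},\\ (3s-1)/2&\text{otherwise.}\end{cases}$$
We write $a\approx b$ if $L^{-C}\le a/b\le L^C$. Throughout, $m\le c_*n$ for a small constant $c_*$. This covers the range $m=o(n)$ used by CCT.

## 3. Related work

**Upper bounds for CART.** CCT build on the sufficient impurity decrease condition of Chi et al. (2022) and Mazumder and Wang (2023), so their exponent depends on the constant in that condition. Xu, Cai and Tan (2026) avoid this loss for node averages. They obtain near-minimax pointwise rates for smoothness at most one, using a stopping rule based on impurity decrease. Their one-dimensional lemmas relate gain, bias and child length, and are close to our Lemma A.2(ii)–(iii). They also show, in one dimension, that a single minimum leaf size cannot suit two points of different smoothness.

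**Lower bounds.** Tan, Agarwal and Yu (2022) prove an $n^{-2/(s+2)}$ lower bound on additive models for trees that average an independent sample in each leaf. It covers neither linear fits nor same-sample estimation, and the rates below are faster than it. Cattaneo, Klusowski and Yu (2025) do treat same-sample trees, but their bounds concern uniform error caused by end cuts. We know of no earlier matching rates for linear fits in CART nodes.

**Location of cuts.** At an optimal cut, the signal equals the midpoint of the two child means. This condition and the cube-root fluctuations of the cut are known; see Bühlmann and Yu (2002), Banerjee and McKeague (2007), and Klusowski (2019). Fayyad and Irani (1992) showed that entropy cuts avoid runs of equal labels. We need a quantitative analogue for near-optimal cuts at every scale. Friedberg et al. (2021) observed in simulations that CART spends cuts on signal that a local linear fit would capture anyway.

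## 4. Main results

Let $\mathcal K_n\subset[0,\infty]$ be a deterministic set of at most $\exp(n^{1/6})$ penalty multipliers, whose smallest element is bounded. For large $n$, all statements in Sections 4 and 5 hold on one event of probability $1-O(n^{-2})$, simultaneously over the tuning parameters. They remain true if $\hat f$ is clipped at a fixed level above $\sup|f|$.

### 4.1 The best attainable risk

Let $\mathcal R^*$ be the minimum of $\mathcal R$ over $k,\ell\le c_*n$ and $K\in\mathcal K_n$. Let $\mathcal R^*_{k\le\ell}$ be the same minimum restricted to $k\le\ell$, so that $\ell$ alone determines the neighborhoods. These minima are taken after seeing the data. Their lower bounds therefore apply to cross-validated tuning.

**Theorem 4.1 (Risk exponents).**

(a) If $f$ has a turning point and no plateau, then $\mathcal R^*\approx n^{-3/(s+3)}$.

(b) If $s\ge2$ and $f$ has a plateau, then $\mathcal R^*_{k\le\ell}\approx n^{-6/(3s+5)}$.

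(c) If $s\ge2$ and $f$ has a plateau, then $\mathcal R^*\ge L^{-C}n^{-2/(s+1)}$. In the hinge model, $\mathcal R^*\approx n^{-2/(s+1)}$.

The exponent in both (a) and (b) is $3/(d+3)$. The lower bounds hold for each fixed signal, with no supremum over a class. They and the matching upper bounds in (a) and (b) follow from the next three results.

### 4.2 Bias and variance

**Theorem 4.2 (Upper bound).** If $k\le\ell$ and $\ell\ge n_d$, then
$$\mathcal R\le C\Big\{(1+K^2)\frac L\ell+\Big(\frac\ell n\Big)^{3/d}\Big\}.$$
If in addition $f$ has no plateau, then $q\le C(\ell/n)^{1/s}$.

**Theorem 4.3 (Bias near the boundaries).** The following hold for every $K\in[0,\infty]$.

(a) Suppose that $f$ has a turning point and no plateau, and that $m\ge n_s$. Then $q\ge c(m/n)^{1/s}$ and $\mathcal R\ge c(m/n)^{3/s}$.

(b) Suppose that $s\ge2$, that $f$ has a plateau, and that $\ell\ge n_d$ or $k\ge n_{s-1}$. Then
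$$\mathcal R\ge c\max\big\{(\ell/n)^{3/d},\ (k/n)^{2/(s-1)}\big\}.$$

**Theorem 4.4 (Variance without sample splitting).** If $m\le n^{4/5}$ and $K\in\mathcal K_n$, then
$$\mathcal R\ge\frac{L^{-C}}{\max(m,n_s)}.$$

The proof of Theorem 4.4 uses only one property of the local fit: adding a constant to the responses adds that constant to the prediction. The difficulty is that the tree might select nodes in which the noise cancels. We show that it has too few choices to do so.

### 4.3 Purity and support recovery

**Theorem 4.5 (Differing supports).** Let $s\ge2$ and $m\ge n_{s-1}$.

(a) If $f$ has a plateau, then $q\ge c$.

(b) In the hinge model, put $m_*=(n^8L^{3s-3})^{1/(3s+5)}$. There is a constant $K_0$ such that, for each fixed $K_1\ge K_0$, all $K\in[K_0,K_1]$, and every query with $x_s\le1/2$:

- if $m\le m_*$, the lasso selects exactly the true local support $\{1,\dots,s-1\}$;
- if $m\ge C(K_1)\,m_*$, it also selects feature $s$.

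The sign-recovery condition of CCT requires $\ell\ge cn^{2/3}$. For $s\ge3$ we have $8/(3s+5)<2/3$. Throughout their range, then, the lasso selects a false variable on half of the queries in the hinge model.

## 5. Comparison with unsupervised neighborhoods

**Proposition 5.1.** Divide $[0,1]^p$ into equal cubes of side $\asymp n^{-1/(p+3)}$. Apply step 3 of the procedure, with bounded $K$, in the cube containing the query. The excess risk is at most $CLn^{-3/(p+3)}$.

If $s\ge2$ and $f$ has a plateau, this is smaller by a power of $n$ than $\mathcal R^*_{k\le\ell}$ when $p<(3s-1)/2$, and than $\mathcal R^*$ when $p<(3s-3)/2$.

**Example 5.2.** The table gives the risk exponents for the hinge model with $p=s$. Larger is better.

| $s$ | CART, best $k\le\ell$ | CART, best $k,\ell$ | Fixed grid (at least) |
|---|---|---|---|
| 2 | $6/11$ | $2/3$ | $3/5$ |
| 4 | $6/17$ | $2/5$ | $3/7$ |
| 9 | $3/16$ | $1/5$ | $1/4$ |

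## 6. Discussion

Under common support, CART neighborhoods near a turning point become pure only because they become small. The impure fraction $(\ell/n)^{1/s}$ is that of a grid on the active features. When supports differ, the tree stretches its nodes across the plateau, and these long nodes resolve the boundary poorly.

Our results have limits. They concern one tree and tuning parameters shared by all queries. They do not cover forests, softmax weights, blending, or stopping rules other than node counts. The upper bounds are proved for fixed $p$, uniform features and Gaussian noise, which is narrower than the setting of CCT. The lower bounds constrain any theorem whose assumptions include this case.

We do not determine the exponent when every $g_j$ is strictly monotone, or for a general signal with a plateau when $k>\ell$. The logarithmic powers may depend on $f$.

## Appendix A. Proofs

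### A.1 Concentration and the local fit

For a rectangle $A$, write $I_j$ for its closed sides, $w_j$ for their lengths, and $E_A$ for averaging over $A$. For a cut of $A$, let $\Delta$ be the resulting decrease in $\int_A(f-E_Af)^2d\mu$. Let $\hat\Delta$ be the decrease in the residual sum of squares, divided by $n$. Put
$$\gamma=\sqrt{L/N(A)},\qquad b_j=12\operatorname{Cov}_A(X_j/w_j,\ f(X)).$$

With probability $1-O(n^{-2})$, the following hold for all rectangles $A$ and all cuts.

- **(E1)** $N(A)\le C(n\mu(A)+L)$ and $n\mu(A)\le C(N(A)+L)$.
- **(E2)** $|\hat\Delta^{1/2}-\Delta^{1/2}|\le C\sqrt{L/n}$.
- **(E3)** If $N(A)\ge CL$, then $|\bar\xi_A|+|\bar Y_A-E_Af|\le C\gamma$.
- **(E4)** If $N(A)\ge CL$ and $x\in A$, then $r_j=(1+O(\gamma))w_j$ and $z_j(x)=(x_j-E_AX_j)/w_j+O(\gamma)$. Moreover,
$$G:=\frac1{N(A)}\sum_{X_i\in A} Z_iZ_i^{\mathsf T}=\frac{\mathrm{Id}}{12}+O(\gamma),\qquad \frac1{N(A)}\sum_{X_i\in A} Z_{ij}Y_i=\frac{b_j}{12}+O(\gamma).$$

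These are the count, noise, gain, covariance and Gram bounds of CCT for fixed $p$ (their Lemmas B.5.2, B.5.4, B.5.5, B.5.9 and B.5.10, with their proofs). None of those arguments uses common support. The Gram bound applies to every uniform coordinate. The moment bounds are for clipped linear functions of one coordinate, and $f$ is a constant plus a finite linear combination of these. We work on this event from now on.

Let $\Pi_I$ be the $L^2(I)$ projection onto affine functions, and put $\operatorname{soft}(u,t)=\operatorname{sgn}(u)(|u|-t)_+$.

**Lemma A.1.** If $N(A)\ge CL$, the fit in $A$ at any $x\in A$ satisfies
$$\hat\theta_j=(12G_{jj})^{-1}\operatorname{soft}(b_j+O(\gamma),\,12\tau),\tag{1}$$
uniformly in $\tau$. Consequently,
$$|\hat f(x)-E_Af|\le C\Big(\gamma+\sum_j|b_j|\Big),\tag{2}$$
$$\hat f(x)=\sum_{j\le s}(\Pi_{I_j}g_j)(x_j)+O(\gamma+\tau).\tag{3}$$

*Proof.* The optimality conditions are
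$$G_{jj}\hat\theta_j=\operatorname{soft}\Big(b_j/12+O(\gamma)-\sum_{i\ne j}G_{ji}\hat\theta_i,\ \tau\Big).$$
Applying them to the largest coordinate gives $\|\hat\theta\|_\infty\le C$. The off-diagonal sum is therefore $O(\gamma)$, which proves (1). Substituting into $\hat f(x)=\bar Y_A+\hat\theta^{\mathsf T}z(x)$ gives (2) and (3). ∎

### A.2 Near-optimal cuts of one component

For each $j\le s$, fix a piece of $g_j$ with nonzero slope, and let $M_j$ be its middle third. Call an interval *sloped* for $g_j$ if it meets $M_j$, or if $g_j$ has no plateau.

Let $g=g_j$ and $I=[a,b]$. Let $\eta=\max_Ig-\min_Ig$, and assume $\eta>0$. For $t\in(a,b)$, let $u_-$ and $u_+$ be the means of $g$ to the left and right of $t$. Put $D=u_+-u_-$ and $H(t)=\int_a^t(g-\bar g)$, where $\bar g$ is the mean over $I$. Cutting at $t$ reduces the integrated squared error by
$$\Gamma(I,t)=\frac{(t-a)(b-t)}{b-a}D^2=\frac{(b-a)H(t)^2}{(t-a)(b-t)}=|D\,H(t)|.$$
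Write $\Gamma(I)=\sup_t\Gamma(I,t)$.

**Lemma A.2.** There is $\epsilon>0$ such that the following hold uniformly in $I$.

(i) If $I$ is sloped, then $|I|\asymp\eta$. If $I$ meets a plateau $F$, then $|I\setminus F|\asymp\eta$.

(ii) $\Gamma(I)\asymp\eta^3$.

(iii) If $\Gamma(I,t)\ge(1-\epsilon)\Gamma(I)$, then $\min(t-a,b-t)\ge c\eta$.

(iv) If in addition $F\subseteq I$ is a plateau or a turning point, then $\operatorname{dist}(t,F)\ge c\eta$.

*Proof.* (i) The Lipschitz property gives $\eta\le C|I|$ and $\eta\le C|I\setminus F|$. A fixed fraction of a sloped interval lies in one piece of nonzero slope, so $|I|\le C\eta$.

If $\eta$ is below a small constant, then $I$ contains no whole piece of nonzero slope. Such pieces can then meet $I$ only in two end segments of length at most $C\eta$. This gives $|I\setminus F|\le C\eta$. It also shows that
$$g\text{ is constant on }\{y\in I:\min(y-a,b-y)\ge C\eta\}.\tag{4}$$
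For larger $\eta$, both claims are trivial after increasing $C$.

(ii) By (4), $g$ differs from its value at the midpoint of $I$ only on a set of length $C\eta$, and there by at most $\eta$. Hence $\Gamma(I)\le\int_I(g-\bar g)^2\le C\eta^3$ and $|H|\le C\eta^2$.

Also by (4), the extreme values of $g$ are attained within $C\eta$ of the endpoints. Near one of them is a subinterval of length $c\eta$ on which $g-\bar g$ has constant sign and magnitude at least $\eta/4$. At one end $t$ of this subinterval, $|H(t)|\ge c\eta^2$. Thus
$$\Gamma(I,t)\ge\frac{H(t)^2}{\min(t-a,b-t)}\ge c\eta^3.$$

(iii) Take $\epsilon\le1/2$, and combine (ii) with $\Gamma(I,t)\le\min(t-a,b-t)\,\eta^2$. For later use, note also that $|D|=\Gamma(I,t)/|H(t)|\ge c\eta$.

(iv) By symmetry assume $D>0$, and put $\nu=(u_-+u_+)/2$. Move the threshold to $t'$ while keeping the two fitted constants. The squared error changes by $2D\int_t^{t'}(g-\nu)$. It cannot fall by more than $\epsilon\Gamma(I)$, so
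$$\int_t^{t'}(g-\nu)\ge-C\epsilon\eta^2\qquad(t'\in I).\tag{5}$$
Taking $t'=t\pm\sqrt\epsilon\,\eta$ gives $|g(t)-\nu|\le C\sqrt\epsilon\,\eta$. Suppose that some $y\in F$ has $|t-y|\le\sqrt\epsilon\,\eta$. Then
$$|g(y)-\nu|\le C\sqrt\epsilon\,\eta.\tag{6}$$
For small $\epsilon$, this is impossible in each of three cases.

*Turning point.* For a small constant $c'$, the two oriented integrals $\int_y^{y\pm c'\eta}(g-g(y))$ have opposite signs and magnitude at least $c\eta^2$. By (6), replacing the lower limit by $t$ and $g(y)$ by $\nu$ changes them by $O(\sqrt\epsilon\,\eta^2)$. The negative one contradicts (5).

*Plateau, with $\eta\le\eta_1$ for a small constant $\eta_1$.* One side of the cut has length at least $|F|/2$. By (i), its mean is within $C\eta^2$ of $g(y)$. Hence $|g(y)-\nu|\ge D/2-C\eta^2\ge c\eta$, contradicting (6).

*Plateau, with $\eta>\eta_1$.* Choose $t'$ in the interior of $F$ with $|t'-y|=|F|/3$. Between $t$ and $t'$ we have $g=\nu+O(\sqrt\epsilon)$. Moving the threshold to $t'$ therefore costs $O(\sqrt\epsilon)$. Refitting the left constant then saves
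$$\frac1{t'-a}\Big(\int_t^{t'}(g-u_-)\Big)^2\ge\big(D|F|/6-C\sqrt\epsilon\big)^2\ge c.$$
This gives $\Gamma(I,t')>\Gamma(I)$, a contradiction. ∎

### A.3 The shape of the nodes

For a node $A$ and $j\le s$, let $\eta_j$ be the oscillation of $g_j$ on $I_j$. Put
$$\eta(A)=\max_j\eta_j,\qquad h_j=(\eta_j^3/w_j)^{1/2},\qquad h(A)=\max_jh_j.$$
A cut in coordinate $j\le s$ has $\Delta=\mu(A)\Gamma(I_j,t)/w_j$. Other cuts have $\Delta=0$. The best gain is therefore of order $\mu(A)h(A)^2$.

Call a node *resolved* if it and all its ancestors satisfy $n\mu h^2\ge L\log L$. By (E2), the cut chosen at a resolved node attains a fraction $1-o(1)$ of the best gain. So it uses a coordinate $j\le s$ with $h_j\ge ch$, and Lemma A.2(iii)–(iv) apply to it.

If $f$ has a plateau, relabel the coordinates so that $g_s$ has a plateau $F$. A node has *type I* if $I_1,\dots,I_s$ are sloped. For $s\ge2$, it has *type II* if $I_1,\dots,I_{s-1}$ are sloped and $I_s\supseteq F$. Both properties pass to ancestors.

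**Lemma A.3.**

(a) Fix $c_1>0$. For large $n$, every node with $\eta(A)\ge c_1(n_d/n)^{1/d}$ is resolved. It and its children have mass at least $c\,\eta(A)^d$, where $c$ does not depend on $c_1$.

(b) A type I node with $N(A)\ge n_s$ is resolved. A resolved type I node has $w_1\asymp\dots\asymp w_s$. The sides of its children are comparable to its own.

(c) A type II node with $N(A)\ge n_{s-1}$ is resolved. A resolved type II node has
$$w_1\asymp\dots\asymp w_{s-1}\asymp h\asymp\eta_s^{3/2},\qquad\mu(A)\asymp h^{s-1}\asymp\eta_s^{d-1}.$$
A cut in coordinate $s$ misses $F$. Any child whose $s$th side contains $F$ has sides and $\eta_s$ comparable to those of $A$.

*Proof.* We argue by induction along a path, so assume that all proper ancestors of $A$ are resolved. Then $\mu(A)=\prod_{j\le s}w_j$.

(a) Write $\eta=\eta(A)$. Put $\alpha=1$ if there is no plateau and $\alpha=3/2$ otherwise, so that $d=1+\alpha(s-1)$. Every node $A'\supseteq A$ has $h(A')\ge c\eta^\alpha$. This follows from Lemma A.2(i) in the first case and from $w_j\le1$ in the second.

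Each side of $A$ either has length one or was last cut at some ancestor $A'$. In the latter case, Lemma A.2(iii) gives
$$w_j\ge c\,\eta_j(A')\ge c\,h_j(A')\ge c\,h(A')\ge c\eta^\alpha .$$
A coordinate $i$ with $\eta_i=\eta$ also has $w_i\ge c\eta$. Therefore $\mu(A)\ge c\eta^d$, and
$$n\mu(A)h(A)^2\ge n\eta^3\prod_{j\ne i}w_j\ge cn\eta^{d+2}\ge c\,c_1^{d+2}L^{1+2/d}.$$
So $A$ is resolved. The same side bounds then hold for its children, again by Lemma A.2(iii).

(b), (c) Put $\tilde h_j=w_j$, except that $\tilde h_s=|I_s\setminus F|^{3/2}$ for type II. By Lemma A.2(i), $h_j\asymp\tilde h_j$.

At the root all the $\tilde h_j$ are of order one, and they never increase along the path. One of them decreases only when it is at least a fixed fraction of their maximum. By Lemma A.2(iii)–(iv), it then keeps a fixed fraction of its value. Hence they remain comparable to one another.

It follows that $n\mu h^2\asymp n\mu^{1+2/a}$, with $a=s$ for type I and $a=s-1$ for type II. This is at least $cL^{1+2/a}$ when $N(A)\ge n_a$. The claims about cuts and children follow from Lemma A.2. ∎

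### A.4 The upper bound

*Proof of Theorem 4.2.* Put $\delta=(\ell/n)^{1/d}$, and let $A$ be a neighborhood. Since $k\le\ell$, either $A$ or one of its children has at most $\ell$ observations. If $\eta(A)\ge\delta$, then Lemma A.3(a) and (E1) give $\eta(A)^d\le C\ell/n$. So $\eta(A)\le C\delta$ in all cases.

Let $e_j(y)$ be the distance from $y$ to the nearest endpoint of a piece of $g_j$. We claim that if $g_j$ has oscillation $O(\delta)$ on an interval $I\ni y$, then
$$|(\Pi_Ig_j)(y)-g_j(y)|\le C\delta\min\{1,\delta/e_j(y)\}.\tag{7}$$

The left side is at most $4|I|^{-1}\int_I|g_j-g_j(y)|$, which is $O(\delta)$. It vanishes if $I$ lies in one piece. It remains to treat the case in which $I$ leaves the piece of $y$ and $e_j(y)$ exceeds a large multiple of $\delta$. The oscillation bound then forces that piece to be flat. Also $|I|\ge e_j(y)$, and the integral is $O(\delta^2)$ by Lemma A.2(i). This proves (7).

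The square of the right side of (7) has integral $O(\delta^3)$ over $y\in[0,1]$. Together with (3), this gives the risk bound.

Without plateaus, $w_j\le C\delta$ for all $j\le s$. A neighborhood can then be impure only if some $e_j(x_j)\le C\delta$. Hence $q\le C\delta$. ∎

### A.5 Bias near the boundaries

Each lower bound below exhibits a set on which $|\hat f-f|$ exceeds a stated level. This is why clipping does not affect it.

*Proof of Theorem 4.3(a).* Let $y$ be a turning point, say of $g_s$, and put $\delta=(m/n)^{1/s}$. On each path, take the first node $B$ with $N(B)<\ell$ or $N(B)\le k$. These nodes partition the cube. All queries in $B$ share one neighborhood, which is $B$ or its parent.

We have $N(B)\le m$, while the parent has at least $m$ observations. By Lemma A.3(b), both nodes have count $\asymp m$ and active sides $\asymp\delta$.

Consider the nodes $B$ whose $s$th side contains $y$. Each endpoint of that side is $0$, $1$, or a cut at a resolved ancestor. By Lemma A.2(iv), the side contains $[y-c\delta,y+c\delta]$. So these nodes cover the slab $|x_s-y|<c\delta$.

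By (E4), the observations in the neighborhood span all but an $o(1)$ fraction of each side. In particular they lie on both sides of $y$, so $q\ge c\delta$.

On the part of $B$ inside their bounding box, the ranges $r_j$ do not depend on the query. Hence $\hat f$ is affine there. Along each line in direction $s$ through this part, the slope of $f-\hat f$ jumps by a fixed amount at $y$. On one side of $y$ that slope has magnitude at least $c$. Thus $|f-\hat f|\ge c\delta$ on a subset of the line of length $c\delta$.

Summing over $B$, the error is at least $c\delta$ on a set of measure $c\delta$. ∎

*Proof of Theorem 4.3(b).* Put
$$\delta=\max\{(\ell/n)^{1/d},\ (k/n)^{1/(d-1)}\}.$$
Since $d-1=3(s-1)/2$, we must show that $\mathcal R\ge c\delta^3$. Either hypothesis implies $\delta\ge(n_d/n)^{1/d}$, so $n\delta^{d+2}/L\to\infty$.

For a small constant $c_0$, let $T$ be the set of queries with
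$$x_j\in M_j\ \ (j<s),\qquad c_0\delta\le\operatorname{dist}(x_s,F)\le2c_0\delta .$$
Its measure is of order $c_0\delta$. Fix $x\in T$. Any type II node containing $x$ has $\eta_s\ge cc_0\delta$, so it is resolved by Lemma A.3(a).

*The neighborhood of $x$ has type II.* The root has type II. Suppose that a type II node $A\ni x$ is split, and that its child $A'\ni x$ does not have type II. The cut then lies between $x_s$ and $F$, so Lemma A.2(iv) gives $\eta_s(A)\le Cc_0\delta$. The $s$th side of $A'$ lies in $I_s(A)\setminus F$. By Lemma A.2(i), Lemma A.3(c) and (E1),
$$N(A)\le C\{n(c_0\delta)^{d-1}+L\},\qquad N(A')\le C\{n(c_0\delta)^d+L\}.$$

Take $c_0$ small. If $n\delta^{d-1}=k$, then $N(A)\le k$, so $A$ could not have been split. Otherwise $n\delta^d=\ell$, so $N(A')<\ell$ and the neighborhood is $A$. This proves the claim.

*The error at $x$.* Now let $A$ be the neighborhood. Either $N(A)\le k$, or a child of $A$ has fewer than $\ell$ observations. Lemma A.3(c) in the first case, and Lemma A.3(a) in the second, give $\eta_s\le C\delta$. Hence $\eta_s\asymp\delta$, and
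$$w_j\asymp\delta^{3/2}\ \ (j<s),\qquad\gamma^2\le\frac{CL}{n\delta^{d-1}}\le C\delta^3.$$

Let $g_F$ be the value of $g_s$ on $F$. By Lemma A.2(i), $E_A|g_s-g_F|\le C\delta^2$. So $|b_s|\le C\delta^2$, while $|b_j|\le C\delta^{3/2}$ for $j<s$. By (2), whatever the penalty,
$$\hat f(x)=\sum_{j<s}g_j(x_j)+g_F+O(\delta^{3/2}).$$
But $|g_s(x_s)-g_F|\ge cc_0\delta$. Taking $c_*$ small makes $\delta$ small, and then the error is at least $c\delta$ throughout $T$. ∎

### A.6 Purity and support

*Proof of Theorem 4.5.* Let $x_s\in F$ and $x_j\in M_j$ for $j<s$. In the hinge model the second restriction is unnecessary, because every interval is sloped for $j<s$.

By Lemma A.3(c), the path of $x$ consists of resolved type II nodes while its count is at least $m$. The next node has comparable sides and comparable $\eta_s$. So the neighborhood satisfies
$$N(A)\asymp m,\qquad h\asymp(m/n)^{1/(s-1)},\qquad\eta_s\asymp h^{2/3}.$$
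The part of $A$ outside the plateau contains a rectangle of mass $c\mu(A)\eta_s\ge c\mu(A)h^2$, which is much larger than $L/n$. By (E1) it contains observations. This proves (a).

In the hinge model, $I_s=[0,\tfrac12+\eta_s]$, so
$$b_s=\frac{12}{w_s^2}\int_0^{\eta_s}\Big(\frac14-\frac{\eta_s}2+u\Big)u\,du\asymp\eta_s^2\asymp h^{4/3}.$$
Hence $(b_s/\gamma)^2\asymp(m/m_*)^{(3s+5)/(3s-3)}$. For $j<s$ we have $b_j=w_j$ and $b_j/\gamma\to\infty$. For $j>s$ we have $b_j=0$. Since $\tau=K\gamma$, part (b) follows from (1). ∎

### A.7 Near-maxima of a random walk

Consider a block $U_1,\dots,U_r$ with partial sums $S_0=0,S_1,\dots,S_r$. Call $t\in\{0,\dots,r\}$ a *peak* if
$$S_u-S_t\le|u-t|/\sqrt r\qquad(0\le u\le r).$$

**Lemma A.4.** Let $r\le n$, and let the $U_i$ be independent with a common symmetric density bounded by $1/\sigma$. For each fixed $a>0$, the number $V$ of peaks satisfies $P(V\ge C_aL^2)\le n^{-a}$.

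*Proof.* Let $\pi_i=P(S_u\le u/\sqrt r\text{ for all }u\le i)$. Sparre Andersen's identity (Feller, 1971, §XII.7), applied to the increments $U_i-r^{-1/2}$, states that
$$\sum_{i\ge0}\pi_iy^i=\exp\Big\{\sum_{u\ge1}\frac{y^u}uP(S_u\le u/\sqrt r)\Big\},\qquad0\le y<1.$$
The Kolmogorov–Rogozin concentration inequality, applied with the density bound, gives $P(S_u\in J)\le C(1+|J|)/\sqrt u$ for every interval $J$. Conditioning on the sum of the last $u-1$ increments refines this for short intervals: the density of $S_u$ is at most $C/\sqrt u$. To see this directly, recall that the density of a sum of $u$ independent variables with densities bounded by $1/\sigma$ is maximized by uniform summands (Rogozin, *Theory Probab. Appl.* 32, 1987), for which it is $O(u^{-1/2})$. In our application each $U_i$ has an independent $N(0,\sigma^2)$ summand, so this density bound is immediate and neither cited inequality is needed.

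By symmetry, $P(S_u\le u/\sqrt r)\le\frac12+C\sqrt{u/r}$. The generating function is therefore at most
$$(1-y)^{-1/2}\exp\{C(r(1-y))^{-1/2}\}.$$
For $1\le i\le r$, take $y=1-1/(i+1)$. Since $\pi_i$ is nonincreasing, the generating function is at least $(i+1)\pi_i/e$. So $\pi_i\le C/\sqrt{i+1}$, and this also holds for $i=0$.

Suppose that $t<t'$ are both peaks. The increments in the first half of the gap then satisfy an event of probability $\pi_{\lfloor(t'-t)/2\rfloor}$. So do those in the second half, after reversal and a change of sign. These events are independent, so their joint probability is at most $C/(t'-t)$. Disjoint gaps use disjoint increments. Summing over the first peak and the gap lengths gives
$$E\binom Vv\le(n+1)(CL)^{v-1}\qquad(v\ge1).$$
For integers $u\ge v$, it follows that $P(V\ge u)\le(n+1)(CvL/u)^v$. Take $v=\lceil(a+2)L\rceil$ and $u=\lceil eCvL\rceil$. ∎

Let $R$ be a rectangle on which $f$ is affine, with faces in $n^{-6}\mathbb Z$. List its observations in increasing order of a coordinate $j$, and put
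$$U_i=Y_i-E[f(X)\mid X\in R,\ X_j=X_{ij}].\tag{8}$$
Condition on which observations lie in $R$ and on their $j$th coordinates. The $U_i$ are then i.i.d. Each is the Gaussian noise plus an independent symmetric variable.

There are polynomially many rectangles, coordinates and blocks. So, with probability $1-O(n^{-2})$, we may add the following to (E1)–(E4).

- **(E5)** Every block of consecutive terms of every sequence (8), or of its negative, has at most $CL^2$ peaks. In each coordinate, the observed values are more than $n^{-5}$ apart.

Write $\mathcal E$ for the event (E1)–(E5).

### A.8 The variance bound

*Proof of Theorem 4.4.* Fix $(k,\ell,K)$ and put $N_0=\max(m,n_s)\le n^{4/5}$. We use the fully grown tree. Each of its nodes with count at least $N_0$ also belongs to the stopped tree.

Let $M=\prod_{j\le s}M_j\times[0,1]^{p-s}$. Call a node *large* if it meets $M$ and has count at least $N_0$. The *configuration* is the list of large nodes and their cuts.

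On $\mathcal E$, Lemma A.3(b) shows that a large node $A$ has active sides of order $w_A:=(N(A)/n)^{1/s}$. Each child has a fixed fraction of its mass. For $N'\ge N_0$, the large nodes of count at least $N'$ form a subtree. The children just outside this subtree are disjoint, have mass at least $cN'/n$, and outnumber its nodes. Hence
$$\#\{\text{large nodes of count}\ge N'\}\le Cn/N'.\tag{9}$$

*Step 1: locating a cut.* Let $A$ be large, with $N(A)\le N_0L$. Then $w_A=o(1)$, so $f$ is affine on and near $A$. Suppose that $A$ is cut at $x_j=t$. Let $\beta\ne0$ be the slope in this coordinate, $t_0$ the midpoint of $I_j$, and $\nu$ the average of the two children's mean responses.

Order the observations in $A$ by coordinate $j$. Moving the threshold while keeping both fitted means cannot reduce the squared error. As in the derivation of (5), this means that
$$u\mapsto\sum_{i\le u}(Y_i-\nu)\ \text{ has a global maximum or minimum at the cut.}\tag{10}$$

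Put $\rho=\{L/(N(A)w_A^2)\}^{1/3}$, which is $o(1)$. The two slabs of thickness $\rho w_A$ adjoining the cut have counts of order $\rho N(A)=L/(\rho w_A)^2$. By (E3), each has mean response
$$E_Af+\beta(t-t_0)+O(\rho w_A).$$
Applying (E3) to the two children gives
$$\nu=E_Af+\tfrac12\beta(t-t_0)+O(\rho w_A).$$
By (10), $\nu$ lies between the two slab means. Therefore
$$|t-t_0|\le C\rho w_A,\qquad\nu=E_Af+O(\rho w_A).\tag{11}$$

*Step 2: conditioning.* Choose $B\asymp n/N_0$ disjoint deterministic boxes $Q_b\subset M$. Give them active sides $\Lambda(N_0/n)^{1/s}$ and full inactive sides. The *core* of $Q_b$ is the concentric box with half the active side lengths.

For $x$ in this core, the last large node containing $x$ has count $O(N_0)$. It therefore lies in $Q_b$, if the constant $\Lambda$ is large enough.

Let $\zeta_b$ be the mean noise in $Q_b$. Condition on the features, on the noise outside the boxes, and on the residuals $\xi_i-\zeta_b$ inside them. A similar conditioning is used in selective inference for trees (Neufeld, Gao and Witten, 2022). The $\zeta_b$ remain independent, with laws $N(0,\sigma^2/N(Q_b))$.

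Let $\mathcal Z$ be the set of vectors $\zeta$ for which $\mathcal E$ holds. If it is empty, there is nothing to prove. Otherwise $N(Q_b)\asymp N_0$, and (E3) gives $\|\zeta\|_\infty\le C\sqrt{L/N_0}$ on $\mathcal Z$. Fix one $\zeta^0\in\mathcal Z$.

*Step 3: at most $L^{CB}$ configurations occur as $\zeta$ ranges over $\mathcal Z$.* Fix a rectangle $A$ and a coordinate $j$ that arise in Step 1 for some $\zeta\in\mathcal Z$. Round the faces of $A$ up to $n^{-6}\mathbb Z$. By (E5), the resulting rectangle $R$ contains the same observations. Let $U^0$ be the sequence (8) for $R$ and $j$, computed at $\zeta^0$.

By (11), the cut lies in the window $|x_j-t_0|\le C\rho w_A$. This window does not depend on $\zeta$, and it holds at most $C\rho N(A)$ observations. Inside it,
$$|Y_i-\nu-U_i^0|\le\kappa:=C\big(\rho w_A+\sqrt{L/N_0}\big)=o(1).$$
Divide these observations into consecutive blocks of length at most $\kappa^{-2}$. The number of blocks needed is at most
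$$1+C\rho N(A)\kappa^2\le CL^2.$$
By (10), the cut is a peak of $U^0$ or of $-U^0$ in its block. By (E5) at $\zeta^0$, only $CL^4$ cuts of $A$ are possible over all $\zeta\in\mathcal Z$.

Now reveal the cuts of the large nodes in breadth-first order. Earlier cuts determine the next node. By (9), at most $CB$ nodes have count up to $N_0L$, and each has at most $CL^4$ possible cuts. At most $CB/L$ nodes have greater count, and each has at most $pn$ possible cuts. The number of configurations is therefore at most
$$(CL^4)^{CB}(pn)^{CB/L}\le L^{C'B}.$$

*Step 4: anti-concentration.* Fix one of these configurations, $\omega$. For $x$ in the core of $Q_b$, define $\hat f_\omega(x)$ by running the whole procedure on the observations in the last large node of $\omega$ that contains $x$. This defines $\hat f_\omega$ for every $\zeta$. It agrees with $\hat f$ whenever the configuration is $\omega$.

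That node lies in $Q_b$. Adding a constant to its responses changes neither its subtree nor the fitted slopes. Hence
$$\hat f_\omega(x)=\zeta_b+\psi_\omega(x),$$
where $\psi_\omega$ does not depend on $\zeta$.

Call box $b$ *accurate* if $|\hat f_\omega-f|\le\varepsilon/\sqrt{N_0}$ on more than half of its core. Any two such subsets of the core intersect. So the values of $\zeta_b$ that make the box accurate lie in an interval of length $2\varepsilon/\sqrt{N_0}$. These events are independent over $b$, and each has probability at most $C\varepsilon$.

Sum over the configurations. The probability that $\mathcal E$ holds and at least half the boxes are accurate for $\hat f$ is at most
$$L^{C'B}\,2^B(C\varepsilon)^{B/2}\le e^{-B},$$
if $\varepsilon=L^{-C''}$ with $C''$ large. On the rest of $\mathcal E$, the error exceeds $\varepsilon/\sqrt{N_0}$ on a set of measure at least $c$.

Finally, $B\ge cn^{1/5}$. A union bound over the at most $n^2\exp(n^{1/6})$ triples $(k,\ell,K)$ completes the proof. ∎

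### A.9 The exponents and the grid comparison

*Proof of Theorem 4.1.* For (a) and (b), the upper bound is Theorem 4.2 with $k=1$, $\ell=\lceil n^{3/(d+3)}\rceil$ and $K=\min\mathcal K_n$.

For the lower bound, note that $n_s\le n^{3/(d+3)}$ for both values of $d$. Use Theorem 4.4 when $m\le n^{3/(d+3)}$, and Theorem 4.3 otherwise.

For the lower bound in (c), use Theorem 4.4 when $m\le n_{s-1}$. Otherwise Theorem 4.3(b) applies. Since $3/d\le2/(s-1)$, it gives
$$\mathcal R\ge c(m/n)^{2/(s-1)}\ge cn^{-2/(s+1)}.$$

It remains to attain this rate in the hinge model. Take $k=\lceil n_{s-1}\rceil$, $\ell=1$ and $K=\min\mathcal K_n$, so that the neighborhoods are the leaves.

By induction, every node that is split is resolved. For type II nodes this is Lemma A.3(c). Any other node has $I_s\subset(1/2,1]$, so $h=\max_{j\le s}w_j\ge\mu^{1/s}$, and a count above $k\ge n_s$ suffices.

We now count the leaves. A leaf has mass at least $ck/n$, unless it was cut directly from the overhang of a type II node. Along a type II path, each cut shrinks one of $w_1,\dots,w_{s-1},\eta_s$ by a fixed factor, by Lemma A.2(iii). Such paths therefore have length $O(L)$, and there are $O(Ln/k)$ leaves in all.

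A leaf cut from the overhang of $A$ has mass at least $c\mu(A)\eta_s\ge c\mu(A)h^2$, which is much larger than $L/n$. So (3) applies in every leaf. Its remainder term contributes $O(L/n)$ per leaf to the risk, for a total of $O(L^2/k)$.

Projection error occurs only in coordinate $s$ of the type II leaves, where $\eta_s\le C(k/n)^{1/(d-1)}$. By (7), it contributes $O((k/n)^{2/(s-1)})$. Both terms are at most $L^Cn^{-2/(s+1)}$. ∎

*Proof of Proposition 5.1.* For cubes of side $w\asymp n^{-1/(p+3)}$, (3) and (7) bound the risk by $C\{L/(nw^p)+w^3\}\le CLn^{-3/(p+3)}$. The comparisons follow from Theorem 4.1(b) and (c). ∎
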